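# Innovations Vote, the Majority Closes: An Elementary Proof of the Emission–Gauge Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

The emission–gauge equivalence for latent world models needs no descriptive set theory. The theorem says that, in a free Borel class, an equivariant map from the latent and the innovation to the next observation exists exactly when the invariant code determines the residual gauge. Its known proof builds a random probability measure on the group, identifies it on a countable algebra, and inverts the Dirac embedding by the Lusin–Souslin theorem. We replace these steps by a majority vote. One conditional probability shows that the gauge wins, and one identity shows that the winner is measurable. This proves the full theorem without using the topology of the group. The same argument tolerates errors in the kernel and the emitter whose sum is below $1/2$, and this threshold is sharp.

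## 1 Introduction

An equivariant latent world model carries a latent pose and an invariant code. The latent pose differs from the physical pose by a group element, the *gauge*. The main theorem of *Equivariance Transports, Closure Completes* (Anonymous, 2026, Theorem 4.2) states that equivariant deterministic emission is possible if and only if this gauge is a Borel function of the code. We ask how little is needed to prove it.

**Two computations, one difficulty.** Building an emitter from the gauge is a direct computation. So is expressing the gauge through a given emitter, as a function $\rho(V_t,J_{t+1})$ of the code and the next innovation. The difficulty is to remove the innovation from this expression, measurably and by a single map for all times. Both the full proof in Anonymous (2026, Appendix B.1) and its shorter form (Appendix G there) do this inside the space $\mathcal P(G)$ of probability measures on the group.

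Our answer is to let each possible innovation $j$ vote for the value $\rho(v,j)$. The true gauge receives almost every vote. To decide whether a winner lies in a given set, we need not search the group: we measure the innovations that voted for a winner in that set.

**Contributions.**

1. We prove the equivalence at full strength using only two basic properties of probability kernels, both of which the earlier proof also uses (Theorem 3.2 and Table 1).
2. We show that the same vote recovers the gauge exactly from an inexact kernel and an inexact emitter, up to a sharp threshold (Propositions 4.1 and 4.2).

## 2 Setup: Pose, Gauge, and Kernels

We keep the setting and notation of Anonymous (2026). A locally compact, second-countable Hausdorff group $G$, with identity $e$, acts measurably on a standard Borel space $O$. Observations $O_0,O_1,\ldots$ generate the filtration $\mathcal F_t=\sigma(O_0,\ldots,O_t)$. The latent is an $\mathcal F_t$-measurable pair
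$$(U_t,V_t)\in G\times Z_{\rm inv},$$
where $Z_{\rm inv}$ is any measurable space. Products carry product $\sigma$-algebras, and "Borel" means measurable. Identities between random variables are meant almost surely, for every $t$ in a fixed set of governed times.

**Definition 2.1 (F+ class).** The model is in the *F+ class* if it has the following two properties.

*Coordinates.* The observations lie almost surely in a Borel union $O^\circ$ of free orbits whose quotient $\bar O^\circ$ is standard Borel. There is a Borel bijection $(q,w)\mapsto\mathrm{Rec}(w,q)$ from $G\times\bar O^\circ$ onto $O^\circ$. Its inverse $(\tau,\pi)$ is Borel and satisfies
$$\tau(g\cdot o)=g\,\tau(o),\qquad \pi(g\cdot o)=\pi(o).$$
Put $q_t=\tau(O_t)$ and $W_t=\pi(O_t)$, with fixed values on the null event $O_t\notin O^\circ$. The increment, innovation and gauge are
$$\Delta_{t+1}=q_t^{-1}q_{t+1},\qquad J_{t+1}=(W_{t+1},\Delta_{t+1}),\qquad C_t=q_t^{-1}U_t .$$

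*Joint kernel.* A single probability kernel $K$ from $Z_{\rm inv}$ to $\mathsf J=\bar O^\circ\times G$ satisfies
$$\mathcal L(J_{t+1}\mid\mathcal F_t)=K(V_t;\cdot).$$

The only measure theory we need is that kernels measure sections measurably, and that known quantities may be held fixed under conditioning.

**Lemma 2.2 (Standard kernel facts).** *Let $\kappa$ be a probability kernel from a measurable space $\mathsf X$ to $\mathsf J$. Let $A\subseteq\mathsf X\times\mathsf J$ be measurable, with sections $A_x$.*

*(a) The function $x\mapsto\kappa(x;A_x)$ is measurable.*

*(b) If $\xi$ is an $\mathcal F$-measurable element of $\mathsf X$ and $\mathcal L(Y\mid\mathcal F)=\kappa(\xi;\cdot)$, then $\mathbb P((\xi,Y)\in A\mid\mathcal F)=\kappa(\xi;A_\xi)$.*

These are textbook facts (Kallenberg, 2002). Appendix A recalls the usual check on rectangles.

## 3 The equivalence by majority vote

**Definition 3.1 (Emission closure and point gauge closure).** An *equivariant emitter* is a Borel map $\mathcal E:(G\times Z_{\rm inv})\times\mathsf J\to O^\circ$ such that
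$$\mathcal E((gu,v),j)=g\cdot\mathcal E((u,v),j)\qquad\text{for all }g,u,v,j.$$
Property $\mathrm{EC}_{\rm eq}$ holds if some equivariant emitter satisfies $O_{t+1}=\mathcal E((U_t,V_t),J_{t+1})$. Property $\mathrm{GC}_{\rm pt}$ holds if some Borel map $\chi:Z_{\rm inv}\to G$ satisfies $C_t=\chi(V_t)$. Neither map may depend on $t$.

**Theorem 3.2 (Emission–gauge equivalence; Anonymous, 2026).** *Every model in the F+ class satisfies*
$$\boxed{\mathrm{EC}_{\rm eq}\iff\mathrm{GC}_{\rm pt}.}$$

*Proof.* Let $\mathcal E$ witness $\mathrm{EC}_{\rm eq}$.

*Step 1: solve for the gauge.* Equivariance gives $O_{t+1}=U_t\cdot\mathcal E((e,V_t),J_{t+1})$. Applying $\tau$ yields $q_t\Delta_{t+1}=U_t\,\tau(\mathcal E((e,V_t),J_{t+1}))$, that is,
$$C_t=\rho(V_t,J_{t+1}),\qquad\text{where}\quad \rho(v,(w,\delta)):=\delta\,\tau\big(\mathcal E((e,v),(w,\delta))\big)^{-1}. \tag{1}$$

*Step 2: take the majority.* Define the share of the vote for $g$ by
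$$m(v,g):=K\big(v;\{j:\rho(v,j)=g\}\big).$$
The condition $g^{-1}\rho(v,j)=e$ is Borel in $(v,g,j)$, so $m$ is Borel by Lemma 2.2(a). For each $v$, at most one $g$ has $m(v,g)>1/2$. Let $\chi(v)$ be this *winner*, or $e$ if there is none. Since $(V_t,C_t)$ is $\mathcal F_t$-measurable, Lemma 2.2(b) and (1) give
$$m(V_t,C_t)=\mathbb P\big(\rho(V_t,J_{t+1})=C_t\mid\mathcal F_t\big)=1. \tag{2}$$
Hence $\chi(V_t)=C_t$.

*Step 3: the winner is Borel.* For a Borel set $B\subseteq G\setminus\{e\}$,
$$\chi(v)\in B\iff K\big(v;\{j:\rho(v,j)\in B,\ m(v,\rho(v,j))>\tfrac12\}\big)>0. \tag{3}$$
Indeed, if $v$ has a winner in $B$, the set in braces consists of its voters and has mass above $1/2$. Otherwise the set is empty. Thus $\chi^{-1}(B)$ is Borel by Lemma 2.2(a), and sets containing $e$ follow by complementation. This proves $\mathrm{GC}_{\rm pt}$.

*Converse.* Let $\chi$ witness $\mathrm{GC}_{\rm pt}$, and consider the Borel map
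$$\mathcal E((u,v),(w,\delta)):=\mathrm{Rec}\big(w,\,u\chi(v)^{-1}\delta\big).$$
It is equivariant because $\mathrm{Rec}(w,gq)$ and $g\cdot\mathrm{Rec}(w,q)$ both have coordinates $(gq,w)$. Since $U_t\chi(V_t)^{-1}=q_t$, it sends $((U_t,V_t),J_{t+1})$ to $\mathrm{Rec}(W_{t+1},q_{t+1})=O_{t+1}$. $\square$

**What has been removed.** Formula (1) and the converse are due to Anonymous (2026, Appendices G and B.1) and are rederived above. The simplification lies in Steps 2 and 3. Holding $C_t$ fixed along with $V_t$ lets one event do the work of a determining algebra. Evaluating $m$ at the vote $\rho(v,j)$ turns "there exists a winner in $B$" into a statement about the mass of a Borel set, so no theorem on Borel images is needed.

Table 1: Ingredients of the forward implication. A check mark indicates use.

| Ingredient | Anonymous (2026) | This proof |
|---|:-:|:-:|
| Gauge formula (1) | ✓ | ✓ |
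| Kernel facts (Lemma 2.2) | ✓ | ✓ |
| $\mathcal P(G)$ as a standard Borel space, and a Borel map into it | ✓ | — |
| Countable determining algebra, with a null set for each member | ✓ | — |
| Lusin–Souslin theorem, to invert the Dirac embedding | ✓ | — |
| Elementary identity (3) | — | ✓ |

**No topology is used.** The proof needs only that the group operations and the set $\{e\}$ are measurable. It therefore holds word for word for every such measurable group, with $O$, $\bar O^\circ$ and $Z_{\rm inv}$ arbitrary measurable spaces. The Lusin–Souslin theorem is unavailable in that generality.

## 4 What the majority buys

Equation (2) gives unanimity, while $\chi$ needs only a majority. This section uses the slack and plays no part in the proof of Theorem 3.2.

**Errors.** Keep the coordinates of Definition 2.1, but let $K$ be any probability kernel from $Z_{\rm inv}$ to $\mathsf J$ and let $\mathcal E$ be any equivariant emitter. Let $P_t$ be a regular conditional law of $J_{t+1}$ given $\mathcal F_t$, and set
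$$\varepsilon_t=\sup_{S\text{ Borel}}|P_t(S)-K(V_t;S)|,\qquad \eta_t=\mathbb P\big(\mathcal E((U_t,V_t),J_{t+1})\ne O_{t+1}\mid\mathcal F_t\big).$$

**Proposition 4.1 (Exact closure from inexact interfaces).** *If $\varepsilon_t+\eta_t<1/2$ almost surely at each governed time, then $\mathrm{GC}_{\rm pt}$ and $\mathrm{EC}_{\rm eq}$ both hold.*

*Proof idea.* The gauge keeps a share of at least $1-\eta_t-\varepsilon_t$, so it still wins. Appendix B.1 gives the details.

**Proposition 4.2 (One half is sharp).** *For each $\eta\in[0,1/2]$ there are a model with four observations, a kernel and an equivariant emitter such that $\eta_t=\eta$ and $\varepsilon_t=1/2-\eta$ at all times, while $\mathrm{GC}_{\rm pt}$ fails.*

*Construction sketch.* Take a constant code and a fair binary gauge. Let the parity of the innovation equal the gauge, flipped with probability $\eta$. Under the uniform kernel the vote is tied. Appendix B.2 computes both errors.

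## 5 Related work

**Equivariant factorization.** Theorem 3.2 and its setting belong to Anonymous (2026), the closest earlier work. Evaluating an equivariant map at the identity, as in Step 1, is a standard device, which that paper traces to Bloem-Reddy & Teh (2020). Its Example B.2 shows that the joint kernel cannot be replaced by its two marginals. Proposition 4.2 adds noise to that example.

**Functions from degenerate kernels.** That a degenerate conditional law comes from a measurable function is a classical principle. Kurtz (2014, proof of Theorem 1.5) obtains such a function on Polish spaces by representing the kernel with uniform noise and comparing two independent copies. Forré (2021, Appendix J.3) uses the Dirac map and Kuratowski's extension theorem for a standard Borel target. Identity (3) is related to the two-copy idea, since $m(v,\rho(v,j))$ is the chance that a second vote agrees with the first. It requires neither a noise representation nor an extension theorem.

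**Atoms and majority decoding.** Measurability questions for measures and their atoms go back at least to Dubins & Freedman (1964), and the measurability of $m$ by way of the diagonal is standard. Defining a function by a majority over an auxiliary random input is the self-correction idea of Blum, Luby & Rubinfeld (1993). We claim none of these devices as new. The contribution is the proof they give of this theorem, together with the threshold in Section 4.

## 6 Limitations and conclusion

We treat the emission–gauge equivalence only, and do not revisit the finite obstructions, sufficiency theorems or experiments of Anonymous (2026). Proposition 4.1 requires its error bound for almost every history, so it does not apply to a bound on average error. The equivalence itself reduces to solving one group equation and taking a majority vote.

## A Proof of the standard kernel facts

*Proof of Lemma 2.2.* For a measurable rectangle $A=D\times S$ we have $\kappa(x;A_x)=\mathbf 1_D(x)\kappa(x;S)$, which is measurable. Under the hypotheses of (b),
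$$\mathbb P(\xi\in D,\,Y\in S\mid\mathcal F)=\mathbf 1_D(\xi)\,\kappa(\xi;S).$$
So both claims hold for rectangles. Both are preserved under proper differences, by linearity, and under increasing unions, by monotone convergence. Dynkin's $\pi$–$\lambda$ theorem extends them to all measurable $A$. $\square$

## B Proof and sharpness of the error threshold

### B.1 Errors below one half

*Proof of Proposition 4.1.* Define $\rho$, $m$ and $\chi$ from $\mathcal E$ and $K$ as in Section 3. The measurability arguments there use no exactness, so $\chi$ is Borel. The algebra of Step 1 gives $\rho(V_t,J_{t+1})=C_t$ whenever the emitter outputs $O_{t+1}$.

Put $S_t=\{j:\rho(V_t,j)=C_t\}$. Apply Lemma 2.2(b) with $\mathsf X$ the sample space equipped with $\mathcal F_t$, with $\xi$ the identity, and with $\kappa=P_t$. This gives
$$P_t(S_t)=\mathbb P\big(\rho(V_t,J_{t+1})=C_t\mid\mathcal F_t\big)\ge1-\eta_t .$$
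Therefore
$$m(V_t,C_t)=K(V_t;S_t)\ge1-\eta_t-\varepsilon_t>\tfrac12,$$
and $\chi(V_t)=C_t$. The converse part of Theorem 3.2 does not use the kernel, so it supplies an exact emitter. $\square$

### B.2 Errors equal to one half

*Proof of Proposition 4.2.* Work modulo $2$. Let $G=\mathbb Z/2\mathbb Z$ act on $O=O^\circ=G\times\{0,1\}$ by $g\cdot(q,w)=(g+q,w)$, and let $\tau,\pi$ be the coordinate projections. Take mutually independent bits, of which $q_0,C,\Delta_1,\Delta_2,\ldots$ are fair and $N_1,N_2,\ldots$ equal $1$ with probability $\eta$. Define
$$W_0=C,\qquad q_{t+1}=q_t+\Delta_{t+1},\qquad W_{t+1}=\Delta_{t+1}+C+N_{t+1},$$
and set $O_t=(q_t,W_t)$ and $(U_t,V_t)=(q_t+W_0,\star)$. The bit $C$ is $\mathcal F_t$-measurable, and $(\Delta_{t+1},N_{t+1})$ is independent of $\mathcal F_t$.

1. **Emission error.** The map $\mathcal E((u,\star),(w,\delta))=(u+w,w)$ is equivariant. On the process it outputs $(q_{t+1}+N_{t+1},W_{t+1})$, so $\eta_t=\eta$.
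2. **Kernel error.** The law $P_t$ gives mass $(1-\eta)/2$ to each of the two pairs with $w+\delta=C$, and mass $\eta/2$ to each of the other two. For the uniform kernel, $\varepsilon_t=2\big(\tfrac{1-\eta}{2}-\tfrac14\big)=\tfrac12-\eta$.
3. **Failure of closure.** The gauge $C_t=C$ is a fair bit, so it is not a function of the constant code. $\square$
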